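\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\vol{{\rm vol}\,}

\begin{document}
\title[Sublevel sets and a tangent line inequality]{Sublevel sets and non Gaussian integrals via a tangent line inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For positively homogeneous functions $g$ and $h$, a theorem of Lasserre says that the integral of $h$ over $\{\x:g(\x)\leq1\}$ and the integral of $h\exp(-g)$ over $\R^n$ differ by an explicit Gamma factor. We prove this theorem in full generality from a dilation, a tangent line inequality and one monotone limit. The proof uses no Fubini theorem, nonlinear change of variables, integral transform or density argument. It is simpler than the earlier proofs in what it presupposes, but it is not shorter than the known layer-cake proof.
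\end{abstract}

\maketitle

\section{Introduction}

Let $g$ and $h$ be {\it positively homogeneous} functions (PHFs) on $\R^n$, of degrees $d\neq0$ and $p$, and suppose that $\{\x:g(\x)\leq1\}$ is bounded. This note is about the identity
\begin{equation}
\label{intro}
\int_{\{\x\,:\,g(\x)\leq y\}}h\,d\x\,=\,\frac{y^{(n+p)/d}}{\Gamma(1+(n+p)/d)}\int_{\R^n}h\,\exp(-g)\,d\x,
\end{equation}
the main theorem of Lasserre \cite[Theorem 2.2]{lasserre}. It moves $g$ from the domain of integration into the integrand. This reveals, for example, that the volume of the sublevel set depends convexly on $g$.

When $h=1$ and $g$ is a positive definite form, the identity appears in the work of Morozov and Shakirov \cite{morozov} on integral discriminants. The general statement has two proofs in \cite{lasserre}. One passes to the coordinates $\x=t(1,\z)$, applies Tonelli's theorem and substitutes again along each ray. The other combines Fubini's theorem with the injectivity of the Laplace transform. Polar coordinates for more general dilations are developed by Bui and Randles \cite{bui}.

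The shortest proof we know is the {\it layer-cake} argument, which applies Fubini's theorem to $\exp(-g)=\int_g^\infty\exp(-t)\,dt$. Janson \cite{janson} uses it for the Euclidean ball, and Ievlev \cite[Proposition 3.3]{ievlev} for an anisotropic version of (\ref{intro}). Ievlev \cite[Proposition 3.4]{ievlev} also gives an argument in which Fubini's theorem is replaced with the density of step functions in a weighted $L^1$ space.

\subsection*{Contribution}
Put $a=(n+p)/d$ and $m_k=\int_{\{g\leq1\}}(1-g)^kh\,d\x$.

(a) {\bf A proof with fewer tools.} We deduce (\ref{intro}) from the recursion
\[(a+k)\,m_k\,=\,k\,m_{k-1},\]
which comes from the fact that a convex function lies above its tangents. Besides linearity and positivity of the integral, the proof takes two facts from integration theory: the effect of a dilation on Lebesgue measure, and the monotone convergence theorem.

(b) {\bf Full generality.} The functions $g$ and $h$ need only be measurable, every real degree $p$ is allowed, and the two integrability conditions of \cite{lasserre} are shown to be equivalent.

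(c) {\bf What is not achieved.} Once Fubini's theorem is granted, the layer-cake argument is shorter than ours. So if simplicity is measured by length alone, this note does not improve on the best known proof. Both proofs are given, and they are compared in \S\ref{comparison}.

We have not seen (\ref{intro}) proved in this way, but the ingredients have precedents. The recursion is equivalent to the moment identities $\int_{\{g\leq1\}}g^jh\,d\x=a\,m_0/(a+j)$. For $h=1$ and polynomial $g$, these are derived from Stokes' theorem by Lasserre \cite[Lemma 3.1]{volume} and by Henrion and Lasserre \cite[Lemma 2]{henrion}. In that setting the case $k=1$ is \cite[Proposition 2]{henrion}. The passage to the limit through $(1-t/k)^k$ is borrowed from the classical proof that Euler's two definitions of $\Gamma$ agree \cite[\S12.2]{ww}.

\section{From sublevel sets to non Gaussian integrals}

\subsection{Notation and a recursion}

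The origin is a null set, and we remove it from all domains without further mention. A PHF of degree $p\in\R$ is a measurable function $f:\R^n\setminus\{0\}\to\R$ with $f(\lambda\x)=\lambda^pf(\x)$ for all $\lambda>0$ and $\x\neq0$. We write $t_+:=\max[0,t]$, and a zeroth power always equals $1$.

For $d\neq0$, let $C_d$ be the set of PHFs $g$ of degree $d$ such that
\[G\,:=\,\{\x\,:\,g(\x)\leq1\}\]
is bounded. If $g\in C_d$ and $\x\neq0$, then $\lambda^dg(\x)>1$ for all large $\lambda$. Hence $g>0$ and $d>0$. Throughout, $a:=(n+p)/d$.

\begin{lemma}
\label{lemma}
Let $g\in C_d$, and let $h\geq0$ be a PHF of degree $p$ that is integrable on $G$. For $k=0,1,\ldots$, put $m_k:=\int_G(1-g)^kh\,d\x$, so that $0\leq m_k\leq m_0<\infty$. Then
\begin{align}
\label{scale}
\int_{\{g\leq y\}}(y-g)^k\,h\,d\x\,&=\,y^{a+k}\,m_k,&&y>0,\ k\geq0,\\
\label{rec}
(a+k)\,m_k\,&=\,k\,m_{k-1},&&k\geq1.
\end{align}
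\end{lemma}

\begin{proof}
The dilation $\x=y^{1/d}\z$ gives (\ref{scale}). For $k\geq1$ and fixed $\x$, the convex function $y\mapsto(y-g(\x))_+^k$ lies above its right tangent at $y=1$:
\[(y-g)_+^k\,\geq\,\left[(1-g)^k+k\,(y-1)(1-g)^{k-1}\right]1_G.\]
Multiply by $h$ and integrate. By (\ref{scale}),
\[y^{a+k}\,m_k\,\geq\,m_k+k\,(y-1)\,m_{k-1},\qquad y>0.\]
The difference of the two sides vanishes at $y=1$, so it has a minimum there. Its derivative at $y=1$ is therefore zero, which is (\ref{rec}).
\end{proof}

\subsection{The integration formula}

\begin{thm}[Lasserre]
\label{main}
Let $g\in C_d$ with $0\neq d\in\R$, and let $h$ be a PHF of degree $p\in\R$. If one of $\int_G\vert h\vert\,d\x$ and $\int_{\R^n}\vert h\vert\exp(-g)\,d\x$ is finite, then so is the other, and for all $y\geq0$,
\begin{equation}
\label{formula}
\int_{\{g\leq y\}}h\,d\x\,=\,\frac{y^{a}}{\Gamma(1+a)}\int_{\R^n}h\,\exp(-g)\,d\x.
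\end{equation}
The same formula then holds for $\vert h\vert$, $h_+$ and $(-h)_+$. In particular,
\begin{equation}
\label{vol}
\vol(\{g\leq y\})\,=\,\frac{y^{n/d}}{\Gamma(1+n/d)}\int_{\R^n}\exp(-g)\,d\x.
\end{equation}
\end{thm}

When $a\leq0$ the factor $y^a/\Gamma(1+a)$ may be undefined. The proof shows that the hypothesis then forces $h=0$ almost everywhere, and (\ref{formula}) is read as $0=0$.

\begin{proof}
First let $h$ be as in Lemma \ref{lemma}. If $m_0=0$, then $h=0$ almost everywhere by (\ref{scale}) with $k=0$, and there is nothing to prove. Otherwise $m_1<m_0$ because $g>0$, and so $(a+1)m_1=m_0$ forces $a>0$.

Take $y=k$ in (\ref{scale}), divide by $k^k$, and iterate (\ref{rec}):
\begin{equation}
\label{finite}
\int_{\R^n}\Big(1-\frac gk\Big)_+^k\,h\,d\x\,=\,k^a\,m_k\,=\,
\underbrace{\frac{k!\;k^a}{(a+1)\cdots(a+k)}}_{c_k(a)}\;m_0.
\end{equation}
As $k\to\infty$, $(1-g/k)_+^k$ increases\footnote{For $0\leq t\leq k$, apply the arithmetic-geometric mean inequality to $k$ copies of $1-t/k$ and one copy of $1$.} to $\exp(-g)$, so the left-hand side tends to $\int h\exp(-g)\,d\x$. On the right, $c_k(a)\to\Gamma(1+a)$. This is Euler's limit formula, but we need not assume it: it follows from the limit just taken with $n=1$, $g(x)=\vert x\vert$ and $h(x)=\frac a2\vert x\vert^{a-1}$, for which $m_0=1$ and $\int h\exp(-g)\,dx=a\Gamma(a)=\Gamma(1+a)$. Hence
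\begin{equation}
\label{core}
\int_{\R^n}h\,\exp(-g)\,d\x\,=\,\Gamma(1+a)\,m_0\,<\,\infty.
\end{equation}
Now (\ref{scale}) with $k=0$ gives (\ref{formula}) for $y>0$. For $y=0$ both sides vanish, since $g>0$ and $a>0$.

For a general $h$ we have $\int_G\vert h\vert\,d\x\leq e\int\vert h\vert\exp(-g)\,d\x$, so either hypothesis makes $h$ integrable on $G$. The case already treated then applies to the PHFs $\vert h\vert$, $h_+$ and $(-h)_+$, and all their integrals in (\ref{formula}) are finite. Subtracting the last two formulas gives (\ref{formula}) for $h$. Finally, $h=1$ is integrable on the bounded set $G$, which gives (\ref{vol}).
\end{proof}

\subsection{Comparison with the layer-cake proof}
\label{comparison}

For $h$ as in Lemma \ref{lemma} and $a>0$, the argument of \cite{janson,ievlev} reaches (\ref{core}) as follows:
\begin{align*}
\int_{\R^n}h\,\exp(-g)\,d\x
&=\int_{\R^n}h(\x)\int_{g(\x)}^\infty\exp(-t)\,dt\,d\x\\
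&=\int_0^\infty\exp(-t)\int_{\{g\leq t\}}h\,d\x\,dt&&\mbox{[Fubini--Tonelli]}\\
&=\Gamma(1+a)\,m_0&&\mbox{[(\ref{scale}) with $k=0$]}.
\end{align*}
In \cite{ievlev} the functions $g$, $1/g$ and $h$ are assumed bounded on the unit sphere, but the computation does not need this. Signed $h$ and the case $a\leq0$ require a separate step in both proofs.

The two proofs share the dilation, and differ in how they link $1_G$ to $\exp(-g)$. The layer-cake proof integrates over the epigraph of $g$ in $\R^{n+1}$ in two orders. It therefore rests on the theory of product measures, whose construction already uses monotone convergence. The proof of Theorem \ref{main} stays in $\R^n$ and uses monotone convergence once, on an explicit sequence. It replaces the Fubini--Tonelli theorem with one pointwise inequality, at the cost of the recursion (\ref{rec}) and the limit in (\ref{finite}).

\end{document}
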